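# A NOTE ON THE CONVERGENCE OF WEISZFELD'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

Weiszfeld's algorithm seeks the point whose weighted sum of distances from *m* given points is least. Kuhn proved in 1973 that, if the given points are not collinear and no iterate falls on one of them, the iterates converge to the solution. This note derives that theorem from one application of the Cauchy–Schwarz inequality and the remark that the product of the *m* distances, being bounded, cannot grow geometrically. The proof uses no derivatives, no optimality conditions and no Fejér monotonicity.

## 1. Introduction

Fermat asked for the point of the plane whose total distance from the corners of a triangle is least. In the general form of his question, the data are *vertices* $A_1,\dots,A_m$ in the Euclidean space $E^n$ and positive *weights* $w_1,\dots,w_m$. We write $d_i(P)=|P-A_i|$.

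**1.1. General Fermat Problem:** Minimize $f(P)=\sum_i w_i d_i(P)$ over $E^n$.

Weiszfeld [8] proposed an iteration for this problem in 1937. Kuhn [4, 3.4] corrected the statement of its convergence theorem and proved it. The difficulty is that every vertex, optimal or not, is a fixed point of the iteration. Kuhn meets it with an optimality criterion for vertices and two lemmas on the behavior of the iteration near them. The account in [5] follows the same plan with subgradients. The simplest earlier proof known to us is that of Beck and Sabach [1], adapted to constrained problems by Nguyen [6]. It first shows, by Fejér monotonicity, that the iterates converge. It then verifies an optimality condition at the limit, in one way if the limit is a vertex and in another if it is not.

The purpose of this note is to prove Kuhn's theorem, under his hypotheses, without these steps. Each iterate solves a Fermat problem exactly, with the weights multiplied by certain ratios. Along a suitable subsequence these ratios have limits that do not exceed one, and the theorem follows on passing to the limit. The argument is self-contained. Its relation to earlier work is described after the proof.

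## 2. The algorithm

As in [4], we assume that the vertices are not collinear. We may also take them to be distinct, since merging equal vertices and adding their weights changes neither $f$ nor the iteration below. The following standard fact is recalled for completeness.

**2.1.** *The function $f$ has exactly one minimum point $M$.*

*Proof.* A minimum exists because $f$ is continuous and tends to infinity with $|P|$. Suppose it is attained at two points $M\ne M'$, with midpoint $N$. Then $2d_i(N)\le d_i(M)+d_i(M')$ for all $i$, with strict inequality for any vertex off the line $MM'$. Thus $f(N)<f(M)$, which is impossible.

Weiszfeld's algorithm iterates the map $T$ that fixes each vertex and is given elsewhere by

$$T(P)=\sum_i \frac{w_i}{d_i(P)}A_i\bigg/\sum_i \frac{w_i}{d_i(P)} .$$

Its values lie in the convex hull of the vertices. When $P$ is not a vertex, let

$$q_i(P)=\frac{d_i(T(P))}{d_i(P)}$$

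be the factor by which one step changes the distance to $A_i$. The next statement says that $T(P)$ solves the Fermat problem with weights $w_iq_i(P)$.

**2.2.** *If $P$ is not a vertex, then for every point $Q$,*

$$\sum_i w_i\,q_i(P)\,d_i(T(P))\le\sum_i w_i\,q_i(P)\,d_i(Q). \tag{1}$$

*Proof.* The vector $U_i=(T(P)-A_i)/d_i(P)$ has length $q_i(P)$, and the definition of $T$ says that $\sum_i w_iU_i=0$. Hence

$$\sum_i w_i\,U_i\cdot(T(P)-A_i)=\sum_i w_i\,U_i\cdot(Q-A_i).$$

The left side equals that of (1). The right side is at most that of (1), by the Cauchy–Schwarz inequality.

## 3. Statement and proof of convergence

We shall use (1) twice, with $Q=P$ and with $Q=M$. The first choice shows that a step never increases $f$.

**3.1.** *If $P$ is not a vertex, then*

$$\sum_i w_i\,d_i(P)\,[q_i(P)-1]^2\le f(P)-f(T(P)).$$

*Proof.* Put $\Delta_i=d_i(T(P))-d_i(P)=d_i(P)[q_i(P)-1]$. The left side is

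$$\sum_i w_i\,q_i(P)\Delta_i-\sum_i w_i\Delta_i .$$

The first sum is at most $0$, by (1) with $Q=P$. The second equals $f(T(P))-f(P)$.

This controls the ratio $q_i$ except near $A_i$. Since a point can coincide with at most one vertex, at most one ratio escapes control in the limit, and we recover it from the product of all of them.

**3.2. Convergence Theorem** (Kuhn): *Let $P_0$ be any point of $E^n$ and let $P_{r+1}=T(P_r)$ for $r\ge0$. If the sequence contains no vertex, then it converges to $M$.*

*Proof.* By 3.1, the nonnegative numbers $f(P_r)$ are nonincreasing. Their successive differences therefore tend to zero, and 3.1 gives

$$d_i(P_r)\,[q_i(P_r)-1]^2\to0\qquad\text{for each } i. \tag{2}$$

The sequence $P_r$ is bounded, since it lies in the convex hull of the vertices for $r\ge1$. Thus the positive numbers $D_r=\prod_i d_i(P_r)$ are bounded, and so

$$\lambda=\liminf_{r\to\infty} D_{r+1}/D_r\le1 ,$$

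for otherwise they would eventually grow geometrically. Choose a subsequence of the indices $r$ along which

$$\prod_i q_i(P_r)=D_{r+1}/D_r\to\lambda$$

and $P_r$ converges, say to $P$.

Along this subsequence, $q_i(P_r)\to1$ whenever $A_i\ne P$, by (2). At most one index remains, and its ratio must then tend to $\lambda$, the limit of the product. Hence every $q_i(P_r)$ has a limit $\lambda_i\le1$, and $\lambda_i=1$ unless $d_i(P)=0$.

Now apply (1) at $P_r$ with $Q=M$. Its left side is $\sum_i w_i\,q_i(P_r)^2\,d_i(P_r)$, so in the limit

$$f(P)=\sum_i w_i\lambda_i^2\,d_i(P)\le\sum_i w_i\lambda_i\,d_i(M)\le f(M).$$

By monotonicity, the whole sequence $f(P_r)$ tends to $f(P)=f(M)$. Every limit point of the bounded sequence $P_r$ therefore minimizes $f$, and equals $M$ by 2.1. Thus $P_r\to M$, and the proof is complete.

The hypothesis that no iterate is a vertex cannot be dropped, as Kuhn's example [4, 3.5] shows. His supplementary assertion [4, 3.6], that only denumerably many starting points fail, is a separate matter. Chandrasekaran and Tamir [2] showed that it is false in general.

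Several ingredients of the proof have antecedents. The descent of $f$ is due to Weiszfeld, and 3.1, with an extra factor 2 on the right, appears within Kuhn's proof of it [4, 3.1]. The computation in 2.2 is that of weak duality for the Fermat problem (see [3]). The closest use of the vectors $U_i$ known to us is by Nguyen [6, Theorem 3.7], who passes to the limit in them at a vertex after bounding the critical one by Fejér monotonicity. Geometric growth of a single distance is the mechanism of Kuhn's lemma [4, 3.2]. Potentials resembling $\log D_r$ occur in the analysis of damped reweighted least squares by Straszak and Vishnoi [7].

What we have not found elsewhere is the choice of the subsequence by means of $D_r$, which allows (1) to carry the whole argument. Compared with [4], it removes the optimality criterion, the continuity of $T$, both lemmas on the behavior of $T$ near a vertex, and the selection of iterates that leave a neighborhood of that vertex. Compared with [1] and [6], it removes the optimality criterion, the preliminary proof that the whole sequence converges, and the estimate

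$$f(T(P))-f(Q)\le\frac12\Big(\sum_i\frac{w_i}{d_i(P)}\Big)\big(|P-Q|^2-|T(P)-Q|^2\big)$$

on which that proof rests. The quadratic upper bound and the gradient inequality from which this estimate is derived are likewise not needed.

One consequence of this economy is that the inner product enters the convergence argument only through (1). The same proof therefore applies to other norms and to constrained problems. For the Euclidean norm, the iteration below is the projected algorithm of [6].

**3.3.** *Let the distances $d_i$ be measured in any norm on $E^n$, let the vertices be collinear or not, and let $C$ be a closed convex set containing $P_0$. Suppose that, for each $r\ge0$, the point $P_r$ is not a vertex and $P_{r+1}$ minimizes $\sum_i w_i\,d_i(Q)^2/d_i(P_r)$ over $Q\in C$. Then $f(P_r)\to\min_C f$. If this minimum is attained at only one point, then $P_r$ converges to that point.*

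*Proof.* Let $Q\in C$ and $0<t\le1$, and put $b_i=d_i(P_{r+1})$. Comparing $P_{r+1}$ with $(1-t)P_{r+1}+tQ$ and using the triangle inequality, we obtain

$$\sum_i\frac{w_i}{d_i(P_r)}\,b_i^2\le\sum_i\frac{w_i}{d_i(P_r)}\,\big[b_i+t\,(d_i(Q)-b_i)\big]^2 .$$

Subtract the left side, divide by $2t$ and let $t\to0$. This gives (1) for all $Q\in C$, with $P_r$ and $P_{r+1}$ in place of $P$ and $T(P)$. The inequality of 3.1 follows as before, and the sequence is bounded because $w_1d_1(P_r)\le f(P_r)\le f(P_0)$. The proof of 3.2 now applies with $M$ any minimum point of $f$ on $C$. It uses uniqueness only at the end, to identify the limit points.
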